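# Optimal Suppression of a Learned Linear-Quadratic Attack: What It Costs and When It Fails to Exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender can mislead an adversary who is learning a linear-quadratic attack by applying a deceptive state feedback while the data are collected. Fotiadis, Kanellopoulos, Vamvoudakis and Topcu choose this feedback by regularized optimization. They state that, for the zero target gain and small regularization, an optimum exists whenever the defender's input range contains the adversary's. We show that this inclusion is necessary for driving the learned gain to zero, and that under it the optimal cost with regularization $\gamma I$ has exact order $\sqrt\gamma$. For a fully actuated defender with identity input matrix and state weight, we find the optimal cost up to $o(\gamma)$. The expansion contains the nearest stable matrix problem for the block of the plant that the adversary does not actuate. In this setting, for almost every plant and all sufficiently small $\gamma$, an optimal deception exists if and only if that block is Hurwitz. For almost every other plant, the optimality equations have no solution, and every minimizing sequence takes the spoofed plant to the edge of instability. The existence statement is therefore false. For nested nonzero input ranges, it holds for all stable plants and all weights exactly when the ranges coincide.

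## I. Introduction

An adversary who learns an attack from data learns it for whichever system produced the data. A defender who knows the dynamics can exploit this by closing an extra feedback loop during the experiment. The design in [1] selects that loop by balancing the distance of the learned gain from a target against the size of the deceptive gain.

The most natural target is zero, which amounts to suppressing the attack. It is the target used in the aircraft study of [1], where the adversary holds two of the defender's seven actuators. It is also the case for which [1] states guarantees under weak regularization.

In this paper, we ask how well suppression can be done and what a nearly optimal deception does to the plant. The answer depends on the defender's spare actuators. With them, it can be cheapest to damp the attacked states heavily and to cut their influence on the remaining states. The adversary then gains nothing from the remaining states, even if they are barely stable. If those states are unstable on their own, the optimization spends as little as it can on stabilizing them. Because stability is an open condition, there may be no cheapest way to do so.

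### Related work

The closest work is [1]. It derives optimality equations and an iteration for solving them, and analyzes convergence when the target is close to the nominal attack. It gives no lower bound on the cost of suppression. Poisoning of rewards and cost parameters is studied in [2], [3], where the designs are convex. Recent work treats destabilizing data poisoning [4] and other forms of linear-quadratic deception [5], [6]. To our knowledge, the cost and existence questions below have not been settled.

The nearest stable matrix problem is a nonconvex problem of numerical linear algebra [7]–[9]. It is well known there that the open set of Hurwitz matrices contains no point nearest to an unstable matrix. We show that this problem arises as a singular limit of deception for a plant that is already stable. The separation into fast modes and zero dynamics is familiar from cheap and high-gain control [10], [11]. Working with the inverse of a Lyapunov matrix is standard [12], and [8] also parametrizes stable matrices through their certificates.

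Our contributions are the following.

1. For arbitrary weights, we prove that suppression requires range inclusion and then costs $\Theta(\sqrt\gamma)$. The constant in our lower bound is exact when $B_u=I$.
2. For $B_u=Q=I$ and regularization $\gamma I$, we obtain a three-term expansion of the global optimum and describe all nearly optimal gains.
3. In the same setting, we decide for almost every plant whether the optimality equations are solvable for small $\gamma$. This disproves [1, Prop. 1], and we identify the input pairs for which its conclusion remains true.
4. Still in that setting, we price a stability margin and correct the robustness bound of [1, Prop. 2(1)] for a mismatched state weight.

*Structure:* Sections II and III give the notation and the problem. Section IV bounds the cost, and Section V studies existence. Section VI discusses margins and perturbations, Section VII gives an example, and Section VIII concludes. All proofs are in the Appendix.

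## II. Preliminaries

*Notation:* We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, with Frobenius norm $\|\cdot\|$ and spectral norm $\|\cdot\|_2$. The spectral abscissa of $X$ is $\alpha(X)$, and its range is $\operatorname{Ran}(X)$. Unless stated otherwise, asymptotic notation refers to $\gamma\to0$ with all other data fixed.

**Definition 1.** For a real square matrix $C$, let
$$d(C)=\min\{\|G-C\| : G\text{ real},\ \alpha(G)\le0\}.$$
A minimizer is a *nearest stable matrix* to $C$. The number $d(C)$ is also the infimum of $\|G-C\|$ over Hurwitz $G$.

## III. Problem Formulation

### A. The Spoofed System

Following [1], consider
$$\dot x=Ax+B_uu+B_aa,\qquad x\in\mathbb R^n,$$
where $A$ is Hurwitz and $B_u,B_a$ are nonzero. The adversary maximizes $\int_0^\infty(x^TQx-a^TRa)\,dt$, with $Q,R\succ0$. The defender applies $u=\Lambda x$ during learning. Put
$$F=A+B_u\Lambda,\qquad W=B_aR^{-1}B_a^T,\qquad H=B_aR^{-2}B_a^T.$$

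We call $\Lambda$ *admissible* if the algebraic Riccati equation (ARE)
$$F^TP+PF+Q+PWP=0\tag{1}$$
has a solution $P=P_u(\Lambda)\succ0$ with $F+WP$ Hurwitz. The adversary then learns
$$K_u(\Lambda)=R^{-1}B_a^TP_u(\Lambda).$$

By the bounded real lemma [13], $\Lambda$ is admissible exactly when $F$ is Hurwitz and
$$\|Q^{1/2}(sI-F)^{-1}B_aR^{-1/2}\|_{\mathcal H_\infty}<1.\tag{2}$$
Admissibility is an open condition, and $P_u$ depends smoothly on $\Lambda$ and on the data.

### B. The Suppression Problem

For the zero target and a weight $\Gamma\succ0$, the design problem of [1] is
$$J^\star(\Gamma)=\inf_{\Lambda\text{ admissible}}J(\Lambda),\qquad J(\Lambda)=\|K_u(\Lambda)\|^2+\operatorname{tr}(\Lambda^T\Gamma\Lambda).\tag{3}$$
By [1, Lemma 2], an admissible $\Lambda$ is stationary if and only if $P=P_u(\Lambda)$ and some symmetric $\Pi$ satisfy
$$(F+WP)\Pi+\Pi(F+WP)^T+PH+HP=0,\tag{4}$$
$$\Gamma\Lambda=-B_u^TP\Pi.\tag{5}$$
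These gains are the fixed points of the block successive over-relaxation method [1, Algorithm 1].

We examine two statements, Propositions 1 and 2(1) of [1].

- **(C1)** If $\operatorname{Ran}(B_a)\subseteq\operatorname{Ran}(B_u)$, there is $\gamma^\star>0$ such that (3) has a minimizer whenever $0\prec\Gamma\prec\gamma^\star I$.
- **(C2)** If the adversary's true weights satisfy $\hat Q\preceq Q$ and $\hat R\succeq R$, then the corresponding cost $\hat J$ satisfies $\hat J(\Lambda^\star)\le J(\Lambda^\star)$ at a minimizer $\Lambda^\star$ of (3).

**Problem 1.** For small regularization, determine the value of (3) and decide whether it is attained.

## IV. The Cost of Suppression

### A. Lower Bounds for General Weights

At low cost, a sequence of gains can escape the admissible set only by losing the stability of the spoofed plant itself.

**Lemma 1.** *Let $\rho=\lambda_{\min}(Q)/\lambda_{\max}(R)$.*

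1. *If $P\succeq0$ solves (1) and $\|R^{-1}B_a^TP\|^2<\rho$, then $\Lambda$ is admissible and $P=P_u(\Lambda)$.*
2. *Let $\Lambda^j$ be admissible with $J(\Lambda^j)\to J_\infty<\rho$. If $\liminf\|P_u(\Lambda^j)\|<\infty$ or $\liminf\alpha(A+B_u\Lambda^j)<0$, then a subsequence converges to an admissible gain of cost $J_\infty$.*

**Theorem 1.** *Let $\tau=\operatorname{tr}(QH^{1/2})>0$.*

1. *If $z\ne0$ and $z^TB_u=0$, every admissible gain satisfies*
$$\|K_u(\Lambda)\|\ge\frac{\lambda_{\min}(Q)\,\|R^{-1}B_a^Tz\|}{2\|A^Tz\|}.$$
*Hence $\inf\|K_u(\Lambda)\|=0$ requires $\operatorname{Ran}(B_a)\subseteq\operatorname{Ran}(B_u)$.*
2. *Every admissible gain satisfies $2\|K_u(\Lambda)\|\,\|A+B_u\Lambda\|\ge\tau$. Consequently,*
$$J^\star(\gamma I)\ge\frac{\tau}{\|B_u\|_2}\sqrt\gamma-O(\gamma^{3/4}).$$
3. *If $\operatorname{Ran}(B_a)\subseteq\operatorname{Ran}(B_u)$, then $J^\star(\gamma I)=O(\sqrt\gamma)$. If $B_u=I$, then $J^\star(\gamma I)=\tau\sqrt\gamma+O(\gamma^{3/4})$.*

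Thus a learned gain of small norm $\delta$ requires a deceptive gain of order at least $1/\delta$, whatever the design method.

### B. The Global Optimum under Full Actuation

We now give the defender every actuator.

**Assumption 1.** $B_u=I$, $Q=I$, $\Gamma=\gamma I$, and $m=\operatorname{rank}B_a$ satisfies $1\le m<n$.

The Hurwitz matrix $A$, the matrix $B_a$ and the weight $R$ are otherwise arbitrary. Let $k=n-m$. Rotating $x$ and $u$ together, we may take
$$H=\operatorname{diag}(S^4,0),\qquad S=\operatorname{diag}(s_1,\dots,s_m)\succ0.$$
We partition all $n\times n$ matrices accordingly. Then $W=\operatorname{diag}(W_{11},0)$, and $A_{22}\in\mathbb R^{k\times k}$ is the block that the adversary does not actuate. Its eigenvalues are the invariant zeros of $(A,B_a,B_a^T)$, so it need not be Hurwitz.

Define
$$\varphi(Y)=\tfrac14\|SYS^{-1}+Y\|^2+\langle Y,A_{11}\rangle,$$
$$c_0=\tfrac12\operatorname{tr}W+\min_{Y=Y^T}\varphi(Y)+\min_{CS+SC^T=0}\|C-A_{11}\|^2.\tag{6}$$
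Both minima are of strictly convex quadratics over subspaces of $\mathbb R^{m\times m}$.

**Theorem 2.** *Under Assumption 1,*
$$J^\star(\gamma I)=\operatorname{tr}(S^2)\,\gamma^{1/2}+\sqrt2\operatorname{tr}(SA_{11})\,\gamma^{3/4}+\big(c_0+\|A_{21}\|^2+d(A_{22})^2\big)\gamma+o(\gamma).\tag{7}$$
*Moreover, let $\Lambda_\gamma$ be admissible with $J(\Lambda_\gamma)\le J^\star(\gamma I)+o(\gamma)$, and put $F=A+\Lambda_\gamma$. Then:*

1. *$F_{11}=-(4\gamma)^{-1/4}S+O(1)$, $F_{12}\to A_{12}$ and $F_{21}\to0$.*
2. *$F_{22}$ is bounded, and each of its limit points is a nearest stable matrix to $A_{22}$.*
3. *$\alpha(F)\to\min\{\alpha(A_{22}),0\}$.*

In particular, if $A_{22}$ is not Hurwitz, every such family of deceptions gives up the entire stability margin of the plant.

## V. Existence Analysis

Theorem 2 leaves open the possibility that a minimizer with a small positive margin exists for each $\gamma$. We show that, outside a negligible set of plants, this does not happen when $A_{22}$ is not Hurwitz. Define
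$$\mathcal E=\{G-L^T:\ G,L\in\mathbb R^{k\times k},\ \alpha(G)=0,\ L\text{ nilpotent},\ GL=LG\}.$$

**Lemma 2.** *The set $\mathcal E$ is closed and has Lebesgue measure zero. It contains no matrix of positive trace.*

**Theorem 3.** *Under Assumption 1, there is $\gamma_0>0$, depending on $A,B_a,R$, such that the following hold for $0<\gamma<\gamma_0$.*

1. *If $A_{22}$ is Hurwitz, then (3) has a minimizer.*
2. *If $A_{22}$ is neither Hurwitz nor in $\mathcal E$, then (1), (4), (5) have no solution with $P\succ0$ and $\Pi=\Pi^T$. Hence $J$ has no stationary point. Every minimizing sequence of (3) satisfies $\alpha(A+\Lambda^j)\to0$ and $\|P_u(\Lambda^j)\|\to\infty$.*

*For all $1\le m<n$, item 2 applies to the nonempty open set of Hurwitz matrices $A$ with $\operatorname{tr}A_{22}>0$.*

Item 2 disproves (C1). It also shows that Algorithm 1 of [1] cannot converge to an admissible gain on these instances, for any initialization or constant positive step size.

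**Remark 1.** There is no conflict with [1, Theorem 2], whose closeness hypothesis fails for the zero target when $\gamma$ is small. Theorem 3 shows that this hypothesis cannot simply be dropped for that target, as suggested in [1, Section VI-A].

The next result identifies the input matrices for which (C1) survives. It does not use Assumption 1.

**Theorem 4.** *Fix nonzero $B_u,B_a$ with $\operatorname{Ran}(B_a)\subseteq\operatorname{Ran}(B_u)$. The following are equivalent.*

1. *For every Hurwitz $A$ and all $Q,R\succ0$, there is $\gamma^\star>0$ such that (3) has a minimizer whenever $0\prec\Gamma\prec\gamma^\star I$.*
2. $\operatorname{Ran}(B_a)=\operatorname{Ran}(B_u)$.

One spare input direction is therefore enough to destroy the guarantee. In the counterexamples used for Theorem 4, $(A,B_u)$ is controllable when $B_u$ has full row rank, and only stabilizable otherwise.

## VI. Discussion

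### A. On Imposing a Stability Margin

A prescribed margin restores existence and affects only the third term of (7).

**Proposition 1.** *Let Assumption 1 hold, fix $\sigma>0$, and add the constraint $\alpha(A+\Lambda)\le-\sigma$ to (3). The resulting problem has a minimizer for all small $\gamma$. Its value is given by (7) with $d(A_{22}+\sigma I)$ in place of $d(A_{22})$.*

### B. On a Weaker Adversary

Even when a minimizer exists, an adversary with a smaller state weight can learn a larger gain. The reason is that $\hat P\preceq P$ does not imply $\|B_a^T\hat P\|\le\|B_a^TP\|$.

**Proposition 2.** *Let Assumption 1 hold with $A_{22}$ Hurwitz, and let $\Lambda_\gamma$ minimize (3). For fixed $0\prec\hat Q\preceq I$ and $\hat R=R$, the limit of $\hat J(\Lambda_\gamma)/J(\Lambda_\gamma)$ as $\gamma\to0$ exists and is at most $7/6$. If $m\le k$, its supremum over $\hat Q$ equals $7/6$.*

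Thus (C2) is false, and $7/6$ is the sharp asymptotic replacement for its constant $1$ in this setting.

### C. On the Assumption of Identity Weights

Nonexistence is not an artifact of the symmetry in Assumption 1. It occurs on an open set of problem data.

**Proposition 3.** *Let Assumption 1 hold, let $B_a$ have $n-1$ columns and rank $n-1$, and suppose that the scalar $A_{22}$ is positive. For each sufficiently small $\gamma$, there is a neighborhood of $(A,B_u,B_a,Q,R,\Gamma)$ throughout which (3) has no minimizer.*

## VII. Example

Take $B_u=Q=I_2$, $\Gamma=\gamma I_2$, and
$$A=\begin{bmatrix}-2&-3\\1&1\end{bmatrix},\qquad B_a=\begin{bmatrix}1\\0\end{bmatrix},\qquad R=4.$$
The characteristic polynomial of $A$ is $s^2+s+1$. At $\Lambda=0$, condition (2) reduces to $4\omega^4-5\omega^2+2>0$ for all real $\omega$, which holds. So the nominal optimal attack exists and leaves the plant stable.

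Here $A_{22}=1$. By Theorem 3, $J$ has no stationary point for small $\gamma$. By Theorem 2, the unattained infimum is
$$J^\star(\gamma I)=\tfrac14\gamma^{1/2}-\sqrt2\,\gamma^{3/4}+\tfrac{41}{8}\gamma+o(\gamma).$$

The mechanism is visible in the family
$$A+\Lambda=\begin{bmatrix}-\frac y2-\frac1{8y}&-3\\[2pt]\frac{3\xi}{y}&-\frac\xi2\end{bmatrix},\qquad y>6,\quad\xi>0.$$
For these gains, $P_u=\operatorname{diag}(1/y,1/\xi)$ and $K_u=[\,1/(4y)\ \ 0\,]$. The learned attack does not depend on $\xi$. The cost depends on $\xi$ only through
$$\gamma\big[(3\xi/y-1)^2+(\xi/2+1)^2\big],$$
which is strictly increasing. The defender therefore sends $\xi$ to zero, where the second state no longer decays.

The argument for (C1) in [1] excludes such a mode by deleting the part of $\Lambda$ that acts on it. Here that part is what keeps the mode out of the right half-plane.

## VIII. Conclusion

Suppressing a learned attack requires range inclusion and costs order $\sqrt\gamma$. Under Assumption 1, the optimum contains a nearest stable matrix problem. For almost every plant with unstable zero dynamics and small $\gamma$, it is approached only at the boundary of stability. An explicit margin removes this defect at a cost of order $\gamma$.

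We have not decided existence on the null set $\mathcal E$ or made $\gamma_0$ explicit. A plant-by-plant existence criterion for general $Q$, $B_u$ and $\Gamma$ also remains open.

## Appendix

***Proof of Lemma 1:*** With $K=R^{-1}B_a^TP$, equation (1) reads
$$(F+WP)^TP+P(F+WP)=-(Q-K^TRK).$$
In item 1 the right side is negative definite. So $P$ is nonsingular, hence positive definite, and $F+WP$ is Hurwitz.

In item 2, both $\Lambda^j$ and $K_u(\Lambda^j)$ are bounded. If $\alpha(F^j)\le-\sigma<0$ along a subsequence, those $F^j$ lie in a compact set of Hurwitz matrices. The equation $F^TP+PF=-(Q+K^TRK)$ then bounds $P_u(\Lambda^j)$. Under either hypothesis, a subsequence of $(\Lambda^j,P_u(\Lambda^j))$ thus converges, and item 1 applies to its limit. ∎

***Proof of Theorem 1:*** Let $P=P_u(\Lambda)$, $K=K_u(\Lambda)$ and $X=P^{-1}$. Then (1) becomes
$$FX+XF^T+XQX+W=0.\tag{8}$$

*Item 1.* Put $w=Xz$. Since $z^TF=z^TA$, (8) gives $\lambda_{\min}(Q)\|w\|^2\le2\|A^Tz\|\|w\|$. The bound follows from $Kw=R^{-1}B_a^Tz$.

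*Item 2.* Note that $\|H^{1/2}P\|=\|K\|$. Taking the inner product of (1) with $H^{1/2}$ gives
$$\tau\le-2\operatorname{tr}(H^{1/2}PF)\le2\|K\|\|F\|.$$
Let $\beta=\|B_u\|_2$. As $2\|K\|\|\Lambda\|\le J/\sqrt\gamma$, we obtain $\tau\le2\|A\|\sqrt J+\beta J/\sqrt\gamma$. Either $J\ge\tau\sqrt\gamma/\beta$, or the first term is $O(\gamma^{1/4})$. The claim follows in both cases.

*Item 3.* For the first claim we use the gains constructed in the proof of [1, Prop. 1]. Write $B_a=B_uC_0$. For $t>0$, let $P\succ0$ solve
$$A^TP+PA+Q-tPB_uB_u^TP=0.$$
Then $P$ solves (1) for $\Lambda=-\frac12(tI+C_0R^{-1}C_0^T)B_u^TP$. Since $P\preceq\int_0^\infty e^{A^Ts}Qe^{As}ds$, taking traces shows that $t\|B_u^TP\|^2$ is bounded in $t$. Hence $\|K\|^2=O(1/t)$ and $\|\Lambda\|^2=O(t)$ as $t\to\infty$. By Lemma 1, $\Lambda$ is admissible for large $t$. Take $t=\gamma^{-1/2}$.

Here and in the rest of the Appendix, set
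$$\varepsilon=(\gamma/4)^{1/4}.$$
For $B_u=I$, choose coordinates with $H=\operatorname{diag}(C^2,0)$ and $C\succ0$, omitting the lower blocks if $H\succ0$. Lyapunov's theorem gives $P_1\succ0$ with $P_1^2C+CP_1^2=2Q_{11}$. It follows that $\|P_1C\|^2=\operatorname{tr}(CQ_{11})=\tau$. The pair
$$P=\begin{bmatrix}\varepsilon P_1&0\\0&I\end{bmatrix},\qquad F=-\begin{bmatrix}P_1C/(2\varepsilon)&0\\Q_{21}&Q_{22}/2\end{bmatrix}-\tfrac12WP$$
solves (1). It has $\|K\|^2=\varepsilon^2\tau$ and $\gamma\|F-A\|^2=\varepsilon^2\tau+O(\varepsilon^3)$. It is admissible for small $\gamma$ by Lemma 1, and $2\varepsilon^2=\sqrt\gamma$. ∎

The proofs of Theorems 2 and 3 use two auxiliary lemmas, both under Assumption 1 and along a sequence $\gamma\to0$. Let $U=[I_m\ \ 0]^T$ and $N=[0\ \ I_k]^T$. For a solution $P\succ0$ of (1), define
$$X=P^{-1},\qquad M=U^TP=[M_1\ \ M_2],\qquad E=F+\tfrac12X,\qquad D=E-A=\Lambda+\tfrac12X.$$
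By (8),
$$EX+XE^T+W=0,\qquad MX=U^T.\tag{9}$$
Also define
$$T=M_1^{-1}M_2,\qquad V=\begin{bmatrix}-T\\I\end{bmatrix},\qquad G=N^TFV=F_{22}-F_{21}T,$$
and note that $I=U[I\ \ T]+VN^T$. We will show that nearly optimal gains and stationary gains both satisfy
$$X=O(\varepsilon^{-1}),\quad XN=O(1),\quad E=O(1),\quad M_1=O(\varepsilon),\quad M_2=O(\varepsilon^2).\tag{10}$$

**Lemma 3.** *Let $P\succ0$ solve (1), and let (10) hold. Then $M_1^{-1}=O(\varepsilon^{-1})$, $T=O(\varepsilon)$, and*
$$XN=VX_{22},\qquad F_{21}=X_{22}\Xi\quad\text{with }\Xi=O(\varepsilon),\tag{11}$$
$$GX_{22}+X_{22}G^T+X_{22}V^TVX_{22}=0.\tag{12}$$
*In particular, $X_{12}$ and $F_{21}$ are $O(\varepsilon)$, and $G=F_{22}+O(\varepsilon^2)$ is bounded and Hurwitz. If $G$ converges to a Hurwitz matrix, then $X_{22}^{-1}$ and $P$ are bounded.*

*Proof:* We have $M_1\succeq I/\|X\|_2$, which gives the first two bounds. The identity $MXN=0$ gives $XN=VX_{22}$, and therefore $V^TP=X_{22}^{-1}N^T$.

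Multiply (1) by $V^T$ on the left and $U$ on the right. Using $N^TW=0$ and $F^TM^T=E^TM^T-U/2$, we get
$$\Xi:=X_{22}^{-1}F_{21}=-V^T(F^TM^T+U)=\tfrac12T^T-V^TE^TM^T=O(\varepsilon).$$

Equation (12) is the $(2,2)$ block of (8). It says that
$$G^TX_{22}^{-1}+X_{22}^{-1}G=-V^TV\prec0.$$
So $G$ is Hurwitz, and $X_{22}^{-1}$ is bounded if $G$ has a Hurwitz limit. Finally, $P_{22}=X_{22}^{-1}+M_2^TT$. ∎

The next lemma allows $X$ to be singular, which is needed for Proposition 3.

**Lemma 4.** *Let $F$, $M$ and $X\succeq0$ satisfy (9), with $E=F+X/2$. Define $\Phi$ by*
$$\|S^2M\|^2+\gamma\|F-A\|^2=2\varepsilon^2\operatorname{tr}(S^2)+4\varepsilon^3\langle S,A_{11}\rangle+\varepsilon^4\Phi.\tag{13}$$
*If $\Phi$ is bounded above, then (10) holds, and*
$$Y=X_{11}-S/\varepsilon,\qquad Z=[Z_1\ \ Z_2]=\varepsilon^{-2}S^2M-U^TX$$
*are bounded.*

*Proof:* The trace of (9) gives $\langle X,E\rangle=-\frac12\operatorname{tr}W$. With $D=E-A$, it follows that
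$$4\|F-A\|^2=\|X\|^2+4\langle X,A\rangle+2\operatorname{tr}W+4\|D\|^2.$$
Since $\langle S^2M,U^TX\rangle=\operatorname{tr}(S^2)$, completing the square yields the exact identity
$$\begin{aligned}\Phi={}&\|Z\|^2+\|X_{21}\|^2+\|X_{22}\|^2+4\|D\|^2+2\operatorname{tr}W\\&+4\langle Y,A_{11}\rangle+4\langle X_{21},A_{21}+A_{12}^T\rangle+4\langle X_{22},A_{22}\rangle.\end{aligned}\tag{14}$$

The left side of (13) is $O(\varepsilon^2)$, so $M=O(\varepsilon)$ and $F=O(\varepsilon^{-1})$. Testing (9) on a top eigenvector of $X$ gives $\|X\|_2\le2\|F\|_2=O(\varepsilon^{-1})$. Next,
$$X_{11}Y+YS/\varepsilon=X_{11}^2-S^2/\varepsilon^2=-ZXU-X_{12}X_{21}.$$
The inner product of the left side with $Y$ is at least $\lambda_{\min}(S)\|Y\|^2/\varepsilon$. Hence $\|Y\|=O(\|Z\|+\|X_{21}\|)$.

The second line of (14) is therefore $O(\|Z\|+\|X_{21}\|+\|X_{22}\|)$. As $\Phi$ is bounded above, $Z$, $X_{21}$, $X_{22}$, $D$ and $Y$ are bounded. Finally, $M_2=\varepsilon^2S^{-2}(Z_2+X_{12})=O(\varepsilon^2)$. ∎

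***Proof of Theorem 2:*** For an admissible gain, the left side of (13) is $J(\Lambda)$. The first two terms on its right are those of (7), and $\varepsilon^4\Phi=\gamma\Phi/4$.

*Step 1: Lower bound.* Consider admissible gains with $\Phi$ bounded above, so that Lemmas 3 and 4 apply. From $M_1X_{11}=I-M_2X_{21}=I+O(\varepsilon^3)$, we get
$$M_1=\varepsilon S^{-1}-\varepsilon^2S^{-1}YS^{-1}+O(\varepsilon^3),\qquad Z_1=-SYS^{-1}-Y+O(\varepsilon).$$
Also, $E_{21}=F_{21}+X_{21}/2=O(\varepsilon)$. The $(1,1)$ block of (9) and the trace of its $(2,2)$ block give
$$E_{11}S+SE_{11}^T=O(\varepsilon),\qquad\langle X_{22},E_{22}\rangle=-\langle X_{21},E_{21}\rangle=O(\varepsilon^2).\tag{15}$$
The second relation implies
$$\|X_{22}\|^2+4\langle X_{22},A_{22}\rangle+4\|D_{22}\|^2=4\|F_{22}-A_{22}\|^2+O(\varepsilon^2).$$
Substituting in (14), we obtain
$$\begin{aligned}\tfrac14\Phi={}&\tfrac12\operatorname{tr}W+\varphi(Y)+\|E_{11}-A_{11}\|^2+\|A_{21}\|^2\\&+\|G-A_{22}\|^2+\|F_{12}-A_{12}\|^2+\tfrac14\|Z_2\|^2+O(\varepsilon).\end{aligned}\tag{16}$$
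Since $G$ is Hurwitz, (6) and (15) give
$$\liminf\Phi/4\ge c_0+\|A_{21}\|^2+d(A_{22})^2.$$

*Step 2: Upper bound.* Let $Y^\circ$ and $C^\circ$ be the minimizers in (6). Fix a Hurwitz matrix $G_0$, and let $X_0\succ0$ solve $G_0^TX_0^{-1}+X_0^{-1}G_0=-I$. For small $\varepsilon$, set
$$X=\begin{bmatrix}S/\varepsilon+Y^\circ&0\\0&X_0\end{bmatrix},\qquad E=\begin{bmatrix}(C^\circ S/\varepsilon-W_{11}/2)X_{11}^{-1}&A_{12}\\-X_0A_{12}^TX_{11}^{-1}&G_0+X_0/2\end{bmatrix}.$$
Block multiplication verifies $EX+XE^T+W=0$. So $P=X^{-1}$ solves (1) for $F=E-X/2$. As $M=O(\varepsilon)$, the gain is admissible by Lemma 1.

All terms of (14) are bounded. Moreover, $Y=Y^\circ$, $E_{11}\to C^\circ$, $G=G_0$, $F_{12}=A_{12}$ and $Z_2=0$. By (16),
$$\Phi/4\to c_0+\|A_{21}\|^2+\|G_0-A_{22}\|^2.$$
Taking the infimum over $G_0$ proves (7).

*Step 3: Nearly optimal gains.* For these gains, $\Phi/4$ tends to the lower bound of Step 1. So (16) forces $F_{12}\to A_{12}$ and $\|G-A_{22}\|\to d(A_{22})$. Together with $F_{11}=-S/(2\varepsilon)+O(1)$ and Lemma 3, this gives items 1 and 2.

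For item 3, pass to a subsequence with $F_{22}\to G_*$. Since $\varepsilon F\to-\frac12\operatorname{diag}(S,0)$, the real parts of $m$ eigenvalues of $F$ tend to $-\infty$. On bounded sets of $s\in\mathbb C$,
$$\frac{\det(sI-F)}{\det(sI-F_{11})}=\det\!\big(sI-F_{22}-F_{21}(sI-F_{11})^{-1}F_{12}\big)\to\det(sI-G_*)$$
uniformly. By Hurwitz's theorem, the other $k$ eigenvalues converge to those of $G_*$. Hence $\alpha(F)\to\alpha(G_*)$.

If $\alpha(A_{22})\le0$, then $G_*=A_{22}$. Otherwise $\alpha(G_*)=0$, since a Hurwitz $G_*$ could be moved closer to $A_{22}$. ∎

***Proof of Lemma 2:*** If $L$ is nilpotent and commutes with $G$, then $LG$ is nilpotent, so $\langle G,L^T\rangle=0$. Thus $\|G-L^T\|^2=\|G\|^2+\|L\|^2$. A convergent sequence in $\mathcal E$ therefore has bounded representatives, and $\mathcal E$ is closed. Also, $\operatorname{tr}(G-L^T)=\operatorname{tr}G\le0$.

There are finitely many similarity classes of nilpotent $L$. If the matrices commuting with $L$ form a space of dimension $c$, then its class has dimension $k^2-c$. Within that space, the semialgebraic set $\{\alpha(G)=0\}$ meets each line $G+\mathbb RI$ once, so it has dimension at most $c-1$. The pairs $(G,L)$ thus form a semialgebraic set of dimension at most $k^2-1$. Linear maps do not increase semialgebraic dimension [14], so $\mathcal E$ has measure zero. ∎

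***Proof of Theorem 3:*** By Theorem 1, $J^\star(\gamma I)<\rho$ for small $\gamma$.

*Item 1.* Suppose that no minimizer exists along a sequence $\gamma\to0$. By Lemma 1, we can choose $\Lambda_\gamma$ with $J(\Lambda_\gamma)\le J^\star(\gamma I)+\gamma^2$ and $\|P_u(\Lambda_\gamma)\|\ge1/\gamma$. Theorem 2 gives $G\to A_{22}$, which is Hurwitz. Lemma 3 then bounds $P_u(\Lambda_\gamma)$, a contradiction.

*Item 2.* Suppose that (1), (4), (5) have solutions with $P\succ0$ and $\Pi=\Pi^T$ along a sequence $\gamma\to0$. We show that $A_{22}$ is Hurwitz or lies in $\mathcal E$.

*Step 1: Eliminating the multiplier.* By (5), $\Sigma:=X\Lambda=-\Pi/\gamma$ is symmetric, and hence so is $XD$. By (8), $(F+WP)X=-X(E^T+X/2)$. Using $X^2D=XD^TX$ and $E-D=A$, we find
$$(F+WP)\Sigma=-X(E^T+X/2)(D-X/2)=\tfrac14X^3+\tfrac12XA^TX-XE^TD.$$
So (4) becomes
$$PH+HP=\gamma\big[\tfrac12X^3+\tfrac12X(A+A^T)X-XE^TD-D^TEX\big].\tag{17}$$

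Let $\Omega=W+AX+XA^T$, so that $DX+XD^T=-\Omega$. In an orthonormal eigenbasis of $X$, with eigenvalues $x_i$, this equation and the symmetry of $XD$ give
$$[D]_{ij}=-\frac{x_j\,[\Omega]_{ij}}{x_i^2+x_j^2}.$$
Therefore $\|DX\|\le\|\Omega\|$ and $\|D\|\le\|WP\|+2\|A\|$. In particular,
$$DX,\ EX=O(1+\|X\|),\qquad D=O(1+\|M\|).\tag{18}$$

*Step 2: The bounds (10).* Let $z$ be a unit eigenvector of $X$ for $x=\|X\|_2$. If $x\ge1$, then $Dz$ and $Ez$ are bounded by (18). Testing (17) on $z$ gives $\gamma x^4/2\le2\|H\|+O(\gamma x^3)$. Thus $X=O(\varepsilon^{-1})$.

The first block row of $PH+HP$ is $[\,M_1S^4+S^4M_1\ \ \ S^4M_2\,]$, whose norm is at least $\lambda_{\min}(S)^4\|M\|$. By (17) and (18),
$$\|M\|=O(\varepsilon)+O(\varepsilon^3)\|M\|.$$
Hence $M=O(\varepsilon)$, and $D$ and $E$ are bounded.

Now let $z$ be any unit vector in $\operatorname{Ran}(N)$. Since $Hz=0$, Jensen's inequality and (17) give
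$$\|Xz\|^3\le z^TX^3z=O(\|Xz\|^2+\|Xz\|).$$
So $XN$ and $X^{3/2}N$ are bounded. Multiply (17) by $U^T$ on the left and $N$ on the right, and write $X^3N=X^{3/2}(X^{3/2}N)$. This gives $S^4M_2=O(\gamma\varepsilon^{-3/2})=O(\varepsilon^{5/2})$. Thus (10) holds, and Lemma 3 applies.

*Step 3: The slow block of the multiplier.* Since $\Lambda N=DN-XN/2$ is bounded, so is
$$L:=N^T\Lambda^TV=\Lambda_{22}^T+O(\varepsilon).$$
By symmetry and (11), $\Sigma N=\Lambda^TVX_{22}$. In particular, $\Sigma_{22}=LX_{22}$. Also, $N^TF=GN^T+X_{22}\Xi[I\ \ T]$. The $(2,2)$ block of (4) therefore reads
$$G\Sigma_{22}+\Sigma_{22}G^T+X_{22}\Theta X_{22}=0,\tag{19}$$
where $\Theta$ is $\Xi[I\ \ T]\Lambda^TV$ plus its transpose.

We have $[I\ \ T]XV=M_1^{-1}U^TV=-M_1^{-1}T=O(1)$. As $\Lambda=D-X/2$, the factor $[I\ \ T]\Lambda^TV$ is bounded. Hence $\theta:=\|\Theta\|_2=O(\varepsilon)$.

Because $G$ is Hurwitz and $V^TV\succeq I$, comparing the Lyapunov equations (12) and (19) gives
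$$-\theta X_{22}\preceq\Sigma_{22}\preceq\theta X_{22}.$$
Thus $\Sigma_{22}=O(\varepsilon)$. Moreover, $L$ is similar to $X_{22}^{-1/2}\Sigma_{22}X_{22}^{-1/2}$, so its spectral radius is at most $\theta$.

Finally, substitute $\Sigma_{22}=LX_{22}$ in (19), eliminate $X_{22}G^T$ using (12), and cancel $X_{22}$ on the right. This yields
$$GL-LG=\Sigma_{22}V^TV-X_{22}\Theta=O(\varepsilon).$$

*Step 4: Passing to the limit.* Along a subsequence, $(G,L)\to(G_*,L_*)$. Here $\alpha(G_*)\le0$, the matrix $L_*$ is nilpotent, and the two commute. Since $A_{22}=F_{22}-\Lambda_{22}$, we have $A_{22}=G_*-L_*^T$.

If $\alpha(G_*)=0$, then $A_{22}\in\mathcal E$. If $\alpha(G_*)<0$, then $X_{22}^{-1}$ is bounded by Lemma 3. In that case $L=\Sigma_{22}X_{22}^{-1}\to0$, and $A_{22}=G_*$ is Hurwitz.

This proves that the equations have no solution under the hypotheses of item 2. There is then no minimizer, and the claim about minimizing sequences follows from Lemma 1.

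For the last assertion, place the matrix $A$ of Section VII on coordinates $m$ and $m+1$. Put $-1/n$ on the rest of the diagonal and zeros elsewhere. The result is Hurwitz, and $\operatorname{tr}A_{22}=1-(k-1)/n>0$. Lemma 2 completes the proof. ∎

***Proof of Theorem 4:*** Suppose that the ranges are equal, and write $B_u=B_aC_1$. By Theorem 1, choose $\gamma^\star$ with $J^\star(\gamma^\star I)<\rho$. Then $J^\star(\Gamma)<\rho$ for $0\prec\Gamma\prec\gamma^\star I$. Along a minimizing sequence, $\Lambda$ and $K$ are bounded, and hence so is $PB_u=K^TRC_1$. By (1), $A^TP+PA$ is bounded. As $A$ is Hurwitz, $P$ is bounded, and Lemma 1 gives a minimizer.

Conversely, let $m=\operatorname{rank}B_a<\ell=\operatorname{rank}B_u$. Choose orthonormal coordinates in which the two ranges are spanned by the first $m$ and the first $\ell$ basis vectors. Let $A_c$ be the $\ell\times\ell$ matrix constructed at the end of the preceding proof. Take any $R\succ0$ and
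$$A=\operatorname{diag}(A_c,-I),\qquad Q=I,\qquad\Gamma=\gamma(B_u^TB_u+\Pi_0),$$
where $\Pi_0$ is the orthogonal projector onto $\ker B_u$. The spoofed matrices are exactly
$$F=\begin{bmatrix}A_c+\Lambda_c&\Lambda_d\\0&-I\end{bmatrix},$$
with $\Lambda_c,\Lambda_d$ arbitrary. The penalty is $\gamma(\|\Lambda_c\|^2+\|\Lambda_d\|^2+\|\Pi_0\Lambda\|^2)$.

The leading $\ell\times\ell$ block of (1) is the ARE of the fully actuated problem for $A_c$, and $F+WP$ is block upper triangular. So if $\Lambda$ is admissible, then $\Lambda_c$ is admissible for that problem, and its learned gain consists of the first $\ell$ columns of $K_u(\Lambda)$. Writing $J_c$ for that problem's cost, we get $J(\Lambda)\ge J_c(\Lambda_c)$. Every admissible $\Lambda_c$ is realized with equality by taking $\Lambda_d=0$ and $\Pi_0\Lambda=0$.

A minimizer of $J$ would thus give a minimizer of $J_c$. By Theorem 3, there is none for small $\gamma$. ∎

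***Proof of Proposition 1:*** The eigenvalue argument in Step 3 of the proof of Theorem 2 applies to any admissible sequence with $\Phi$ bounded above. Under the constraint, every limit point of $G$ therefore satisfies $\alpha(G_*)\le-\sigma$. Then (16) gives the lower bound.

By the same argument, the gains of Step 2 meet the constraint for small $\gamma$ if $\alpha(G_0)<-\sigma$. This gives the upper bound. The constraint is closed, so Lemma 1 gives attainment. ∎

***Proof of Proposition 2:*** By (2), the stabilizing solution $\hat P\succ0$ for $\hat Q$ exists. The difference $\Delta=P-\hat P$ satisfies
$$(F+W\hat P)^T\Delta+\Delta(F+W\hat P)=-\Delta W\Delta-(I-\hat Q),$$
so $\hat P\preceq P$. By Theorem 2 and Lemmas 3 and 4, $\hat P$ is bounded, $\hat P_{11}=O(\varepsilon)$ and $F_{21}=O(\varepsilon)$. The first block row of its ARE gives
$$\frac{S\hat P_{11}+\hat P_{11}S}{2\varepsilon}=\hat Q_{11}+O(\varepsilon),\qquad\frac{S\hat P_{12}}{2\varepsilon}=\hat Q_{12}+O(\varepsilon+\|\hat P_{12}\|).$$
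In particular, $\hat P_{12}=O(\varepsilon)$. Write $q_{ij}=[\hat Q]_{ij}$, and set $s_j=0$ for $j>m$. The learned gain $\hat K$ then satisfies
$$\frac{\|\hat K\|^2}{\varepsilon^2}\to\sum_{i\le m}s_i^2\sum_{j\le n}\Big(\frac{2s_i}{s_i+s_j}\Big)^2q_{ij}^2.$$
Since $\hat Q^2\preceq\hat Q$, the inner sum is at most $q_{ii}^2+4(q_{ii}-q_{ii}^2)\le4/3$.

By Theorem 2, $\gamma\|\Lambda_\gamma\|^2/\varepsilon^2\to\operatorname{tr}(S^2)$ and $J(\Lambda_\gamma)/\varepsilon^2\to2\operatorname{tr}(S^2)$. The limiting ratio is therefore at most $(4/3+1)/2=7/6$.

If $m\le k$, every inner sum equals $4/3$ for the orthogonal projector onto the span of
$$\sqrt{2/3}\,e_i+\sqrt{1/3}\,e_{m+i},\qquad i\le m,$$
where $e_i$ are the coordinate vectors. This projector is a limit of matrices $0\prec\hat Q\preceq I$. ∎

***Proof of Proposition 3:*** We first derive a necessary condition at a minimizer for nearby data. After a rotation close to the identity, we may assume $\operatorname{Ran}(B_a)=\operatorname{Ran}(U)$. The matrix $B_u$ is invertible, and $V$ is a single column with $B_a^TPV=0$.

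For small $|t|$, put
$$X_t=X-tVV^T,\qquad F_t=X_tPF=F-tV\eta,\qquad\eta=V^TPF.$$
Then $X_t^{-1}F_t=PF$ and $X_t^{-1}B_a=PB_a$. So $X_t^{-1}$ solves (1) for $F_t$, is stabilizing by continuity, and gives the same learned gain. Optimality at $t=0$ implies
$$\langle\Gamma\Lambda,B_u^{-1}V\eta\rangle=0.\tag{20}$$
Computing $\eta U$ and $\eta V$ from (1), and using $I=U[I\ \ T]+VN^T$, we also have
$$\eta=-V^T(F^TM^T+QU)[I\ \ T]-\tfrac12(V^TQV)N^T,\qquad N^TF=X_{22}\eta.\tag{21}$$

Suppose that the proposition fails along a sequence $\gamma\to0$. For each such $\gamma$, take data that have minimizers and converge to the nominal data. Admissibility is open and the cost is continuous, so the upper limit of their optimal values is at most $J^\star(\gamma I)$. Thus $F$ and $M$ stay bounded. By (8), $\|X\|_2\le2\|F\|_2/\lambda_{\min}(Q)$, and $M_1\succeq I/\|X\|_2$.

A subsequence therefore converges to a triple $(F,X,M)$ with $X\succeq0$ and $M_1\succeq I/\|X\|_2$. It satisfies (9), (20) and (21) for the nominal data, and the left side of (13) is at most $J^\star(\gamma I)$.

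Now let $\gamma\to0$. By Theorem 2 and Lemma 4, these triples satisfy (10). So $T=O(\varepsilon)$ and $V^T\Lambda=O(1)$. Since $F^TM^T=E^TM^T-U/2$, (21) gives $\eta=-\frac12N^T+O(\varepsilon)$. In particular, $F_{22}=X_{22}\eta N\le0$ for small $\gamma$. Then (20) yields
$$0=V^T\Lambda\eta^T=\tfrac12(A_{22}-F_{22})+O(\varepsilon)\ge\tfrac12A_{22}+O(\varepsilon),$$
which contradicts $A_{22}>0$. ∎
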